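# Entrywise Approximation of a Positive-Semidefinite Matrix from Streaming Data: The Optimal Exponent Is 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström sketches recover the dominant spectral part of a positive-semidefinite (psd) matrix that arrives as a stream of linear updates. This paper determines the storage needed to recover *every entry*, with no assumption of low rank, spectral decay, or sparsity. Consider real $n\times n$ psd matrices with diagonal at most one, where $n$ is large, and a tolerance $n^{-1/2}\log^4 n\le\varepsilon\le1/32$. We prove that a randomized linear sketch of size $\Theta\big((n^2\log n/\varepsilon^2)^{2/3}\big)$ is necessary and sufficient to approximate all entries within $\varepsilon$ with probability $3/4$. The same construction estimates the quadratic form at any fixed unit vector, up to a constant factor and an additive error $\delta\operatorname{tr}A$, from $O(\delta^{-4/3})$ numbers. This is optimal when $n\ge1/\delta$. The algorithm runs Cholesky elimination on a staircase of random bilinear measurements. The lower bounds rest on a masking property of Wishart matrices. Measured in bits, they also hold for arbitrary one-pass algorithms that accept general linear updates.

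## 1 Motivation

Suppose that a large psd matrix is built up by linear updates and that only a summary fits in memory. Tropp, Yurtsever, Udell, and Cevher [20] showed that $O(nr/\varepsilon)$ numbers suffice for a rank-$r$ approximation with relative error $\varepsilon$ in the Schatten 1-norm. That guarantee is informative when the spectrum decays. The following tasks call for more.

**Tracking Correlations.** A covariance matrix is assembled from additions, corrections, and contributions made at different sites. Afterward, we want the covariance of each pair of variables, or the variance of a combination chosen later. Two standardized variables can be perfectly correlated while contributing an eigenvalue of only two to a matrix with trace $n$. The leading eigenvectors need not reveal this pair.

**Low-Rank Approximation without Spectral Decay.** Every psd matrix with unit diagonal, such as a feasible point of the MaxCut semidefinite program, lies entrywise within $\varepsilon$ of a psd matrix of rank $r=O(\varepsilon^{-2}\log n)$. This follows from the Johnson–Lindenstrauss lemma; see [1, 21]. One may hope to find such an approximation from a sketch of size $O(nr)$. We show that the correct size is $n^{4/3}r^{2/3}$.

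### 1.1 Notation and Background

Matrices are real, and ${}^*$ is the transpose. We write $\|\cdot\|_p$ for the Schatten $p$-norm, $\|\cdot\|_{\max}$ for the largest magnitude of an entry, and $\preceq$ for the psd order. Vectors carry the Euclidean norm $\|\cdot\|$. The symmetric $n\times n$ matrices form a Euclidean space $\mathbb S^n$ under the trace inner product. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines. We use the Khintchine, Bernstein, and Hanson–Wright inequalities in their standard forms [22].

## 2 Sketching and Entrywise PSD Approximation

**The Streaming Model.** As in [20], the matrix undergoes updates

$$A\leftarrow\theta_1A+\theta_2H,\qquad \theta_1,\theta_2\in\mathbb R,\quad H\in\mathbb S^n,\tag{2.1}$$

and it stays psd throughout. The updates and queries do not depend on the random choices of the algorithm. A *linear sketch of size $m$* is a random linear map $\mathbb S^n\to\mathbb R^m$, drawn independently of $A$, together with an arbitrary decoder. Arithmetic is exact, except in Remark A.2.

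**The Sketch.** Fix an integer $K\ge1$, and define heights $N_1\ge\dots\ge N_{K+1}$ by

$$N_k=\left\lceil\max\left\{\frac{K^2}{k\log(eK)},\ \frac{K^{3/2}}{\sqrt k}\right\}\right\rceil.\tag{2.2}$$

Draw independent random sign vectors $\omega_1,\dots,\omega_K$ and $s_i,t_i$ for $i\le N_1$. The *staircase sketch* consists of the numbers

$$\begin{aligned}
&\omega_j^*A\omega_k &&(j\le k\le K),\\
&s_i^*A\omega_k,\quad t_i^*A\omega_k &&(k\le K,\ i\le N_k),\\
&s_i^*At_j &&(i,j\le N_{K+1}).
\end{aligned}\tag{2.3}$$

Since $\sum_{k\le K}N_k\le3K^2$ and $N_{K+1}\le K$, its size is at most $8K^2$, whatever the dimension $n$.

**The Nyström Approximation.** Set $R_0=A$, and perform Cholesky elimination along the test vectors:

$$z_k=\frac{R_{k-1}\omega_k}{(\omega_k^*R_{k-1}\omega_k)^{1/2}},\qquad R_k=R_{k-1}-z_kz_k^*.\tag{2.4}$$

Take $z_k=0$ if the denominator vanishes. Each residual $R_k$ is psd. With $\Omega_k=[\omega_1,\dots,\omega_k]$, the matrix $A-R_k$ is the Nyström approximation $A\Omega_k(\Omega_k^*A\Omega_k)^\dagger\Omega_k^*A$.

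**Entrywise Approximation: Prior Art.** Assume $\|A\|_{\max}\le1$. A CountSketch [6, 17] of size $m$ estimates an entry with error about $\|A\|_2/\sqrt m$, and $\|A\|_2$ can equal $n$. One can first subtract a rank-$k$ Nyström approximation. This costs $nk$ numbers and leaves a residual with Schatten 2-norm $O(n/\sqrt k)$ [19]. Balancing the two costs gives size $n^{3/2}/\varepsilon$, up to logarithms. This is the best bound that we can extract from the literature.

**Entrywise Approximation: Proposal.** The Nyström approximation can be used without being stored. The data (2.3) determine $s_i^*z_k$ and $t_i^*z_k$ for $i\le N_k$, so they contain a sketch of each Cholesky column. Define

$$P_k=\frac1{N_k}\sum_{i\le N_k}s_is_i^*,\qquad Q_k=\frac1{N_k}\sum_{i\le N_k}t_it_i^*.$$

Our estimator is the implicit matrix

$$\hat A=\sum_{k=1}^KP_kz_kz_k^*Q_k+P_{K+1}R_KQ_{K+1}.\tag{2.5}$$

With $m$ numbers, this scheme eliminates about $\sqrt m$ directions. An ordinary Nyström sketch eliminates $m/n$.

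**Summary of Contributions.**

1. We prove a dimension-free variance bound for (2.5), with explicit constants (Theorem 4.1).
2. We show that $O((n^2\log n/\varepsilon^2)^{2/3})$ numbers recover all entries within $\varepsilon\|A\|_{\max}$, for large $n$ and $n^{-1/2}\log^4n\le\varepsilon\le1$ (Theorem 4.3).
3. We prove matching lower bounds for every linear sketch (Theorem 4.5).
4. We extend the lower bounds to all one-pass algorithms (Theorem 4.6).

**Related Work.** For **point queries** to a nonnegative vector, the Count-Min sketch [9] attains error $\delta$ times the total mass with size $O(1/\delta)$. For a quadratic form of a psd matrix, inner-product sketches [2, 6] give size $O(1/\delta^2)$. Once a constant relative error is also allowed, we find the optimal exponent strictly between these two.

**Nonlinear summaries** can be smaller. A random projection of a factor of $A$ preserves all entries with $O(n\varepsilon^{-2}\log n)$ numbers [1, 3]. It can be maintained when the updates have the form $hh^*$. Theorem 4.6 shows that no comparable method exists under (2.1). Work on **compressive covariance estimation**, such as [7], uses linear measurements but assumes structure such as low rank or sparsity.

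Several **ideas in the proofs** have antecedents:

- Deflation followed by random estimation underlies Hutch++ and Nyström++ [16, 19].
- The unequal heights resemble multilevel Monte Carlo [10].
- The one-step estimate in Lemma A.1 has counterparts for Gaussian projections [11] and randomly pivoted Cholesky [8].
- The threshold $\sqrt m$ in the masking lemma echoes the Barvinok–Pataki rank bound [4, 18], and the iteration in its proof resembles Gross's golfing scheme [12].
- Reductions from streaming algorithms to linear sketches appear in [13, 14, 15]. Appendix A.6 adapts the Fourier method of [13], including Chang's argument [5].

## 3 Implementation

**Distributions for the Test Vectors.** The test vectors are mutually independent. Within each vector, the signs need only be $q$-wise independent and uniform, so a vector is described by $q$ words of $O(\log n)$ bits. Theorem 4.1 uses $q=4$. Theorem 4.3 uses $q=4\lceil\log n\rceil$ and $K\ge n^{2/3}$. In both cases, all the test vectors occupy $q(K+2N_1)=O(K^2)$ words.

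**Pseudocode.** Let $Y[v,w]$ denote the stored value of $v^*Aw$.

*Algorithm 1 (Linear Update).* For each stored pair, set $Y[v,w]\leftarrow\theta_1Y[v,w]+\theta_2v^*Hw$.

*Algorithm 2 (Elimination).* For $k=1,\dots,K$:

1. Set $\pi_k=Y[\omega_k,\omega_k]-\sum_{j<k}Z[\omega_k,j]^2$.
2. For $v\in\{\omega_{k+1},\dots,\omega_K\}\cup\{s_i,t_i:i\le N_k\}$, set
$$Z[v,k]=\pi_k^{-1/2}\Big(Y[v,\omega_k]-\sum_{j<k}Z[v,j]\,Z[\omega_k,j]\Big),$$
or $Z[v,k]=0$ if $\pi_k=0$.

Finally, set $F_{ij}=Y[s_i,t_j]-\sum_{k\le K}Z[s_i,k]Z[t_j,k]$ for $i,j\le N_{K+1}$.

*Algorithm 3 (Query).* Given $x,y$, return

$$\sum_{k\le K}\frac1{N_k^2}\Big(\sum_{i\le N_k}(x^*s_i)Z[s_i,k]\Big)\Big(\sum_{i\le N_k}(y^*t_i)Z[t_i,k]\Big)+\frac1{N_{K+1}^2}\sum_{i,j}(x^*s_i)F_{ij}(y^*t_j).$$

Because the heights decrease, every quantity in Algorithm 2 is available when it is needed. By induction, $Z[v,k]=v^*z_k$ and $F_{ij}=s_i^*R_Kt_j$. Hence Algorithm 3 returns $x^*\hat Ay$.

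**Computational Costs.** All three algorithms use $O(K^2)$ storage. An update takes $O(K^2)$ operations per nonzero entry of $H$, or $O(nK^2)$ operations for a factored rank-one $H$. Elimination takes $O(K^3)$ operations. Each entry of $\hat A$ then costs $O(K^2)$ operations.

## 4 Theoretical Results

The proofs of the theorems appear in Appendix A.

**A Dimension-Free Error Bound.** We first treat a single query.

**Theorem 4.1 (Staircase Sketch: Bilinear Forms).** *Let $A$ be psd with trace $\tau$, and let $q\ge4$. Then $\mathbb E\hat A=A$. For fixed unit vectors $x,y$,*

$$\mathbb E\,\big(x^*\hat Ay-x^*Ay\big)^2\le\frac{12\log(eK)}{K^2}\,\tau\,(x^*Ax+y^*Ay)+\frac{48\,\tau^2}{K^3}.\tag{4.1}$$

Let $\varepsilon,\delta\in(0,1/2]$. Choose $K$ so that $K^3\ge480/\delta^2$ and $K^2/\log(eK)\ge120/(\varepsilon\delta)$. By Chebyshev's inequality,

$$|x^*\hat Ax-x^*Ax|\le\varepsilon\,x^*Ax+\delta\operatorname{tr}A\tag{4.2}$$

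with probability at least $9/10$. The size of the sketch is

$$O\Big(\delta^{-4/3}+\frac1{\varepsilon\delta}\log\frac1{\varepsilon\delta}\Big).\tag{4.3}$$

For fixed $\varepsilon$, this is $O(\delta^{-4/3})$.

**The Role of Spectral Decay.** The method combines with the sketch of [20]. Maintain also $A\Omega$, where $\Omega$ is an independent Gaussian matrix with $2r+1\le n$ columns. Let $A^{\rm nys}$ be the associated Nyström approximation. By linearity, we can form the staircase sketch of $A-A^{\rm nys}$. Let $\tilde A$ be the sum of $A^{\rm nys}$ and the resulting estimate.

**Corollary 4.2 (Spectral Decay).** *Let $r\ge1$, and let $\tau_r$ be the sum of all but the $r$ largest eigenvalues of $A$. For fixed unit vectors $x,y$,*

$$\mathbb E\,|x^*\tilde Ay-x^*Ay|\le\frac5K\sqrt{\tau_r\,(x^*Ax+y^*Ay)\log(eK)}+\frac{14\,\tau_r}{K^{3/2}}.$$

*Proof.* We have $0\preceq A-A^{\rm nys}\preceq A$. For a real Gaussian test matrix with $k$ columns, [20, Thm. A.1] gives $\mathbb E\operatorname{tr}(A-A^{\rm nys})\le(1+r/(k-r-1))\tau_r$, which equals $2\tau_r$ here. Apply (4.1) conditionally on $\Omega$, take square roots, and use Jensen's inequality. ∎

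**Entrywise Error Bound.** Controlling all $n^2$ entries at once costs only a factor $\sqrt{\log n}$.

**Theorem 4.3 (Staircase Sketch: All Entries).** *Assume $n\ge3$, $n^{2/3}\le K\le n/\log^2n$, and $q\ge4\lceil\log n\rceil$. For each psd matrix $A$, with probability at least $9/10$,*

$$\|\hat A-A\|_{\max}\le C\,\frac{n\sqrt{\log n}}{K^{3/2}}\,\|A\|_{\max}.$$

When $n$ is large and $n^{-1/2}\log^4n\le\varepsilon\le1$, the choice $K\asymp(n^2\log n/\varepsilon^2)^{1/3}$ is admissible. It gives error $\varepsilon\|A\|_{\max}$.

**Corollary 4.4 (Fixed-Rank PSD Approximation).** *Let $n,\varepsilon$ be in this range, let $A$ be psd with $\|A\|_{\max}\le1$, and put $r=\lceil C\varepsilon^{-2}\log n\rceil$. From a linear sketch of size $O(n^{4/3}r^{2/3})$, we can produce a psd matrix $\hat A_r$ of rank at most $r$ that satisfies $\|\hat A_r-A\|_{\max}\le3\varepsilon$ with probability at least $4/5$.*

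*Proof.* Find a psd matrix $B$ with diagonal at most one and $\|B-\hat A\|_{\max}\le\varepsilon$. With probability at least $9/10$, the matrix $A$ is feasible. Return the average of $g_ig_i^*$ over $r$ independent vectors $g_i\sim\mathcal N(0,B)$. By Bernstein's inequality and a union bound, this average is entrywise within $\varepsilon$ of $B$ with probability at least $9/10$. ∎

This last step solves a semidefinite feasibility problem. We do not claim that it runs in subquadratic working storage.

**Lower Bounds.** Let $n_0$ be a large absolute constant. Consider two tasks, each to be completed with probability at least $3/4$ on every input.

- **Task E.** Here $n\ge n_0$ and $n^{-1/2}\log^4n\le\varepsilon\le1/32$. For a psd matrix with $\|A\|_{\max}\le1$, approximate all entries within $\varepsilon$.
- **Task Q.** Here $1/n\le\delta\le1/n_0$. For a psd matrix $A$ and a unit vector $x$ revealed after sketching, approximate $x^*Ax$ within $\frac12x^*Ax+\delta\operatorname{tr}A$.

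**Theorem 4.5 (Optimality among Linear Sketches).** *Every linear sketch for Task E has size at least $c\,(n^2\log n/\varepsilon^2)^{2/3}$. Every linear sketch for Task Q has size at least $c\,\delta^{-4/3}$.*

Both bounds match the staircase sketch up to a constant factor.

**Theorem 4.6 (Arbitrary Streaming Algorithms).** *A randomized one-pass algorithm for Task E must retain at least $c\,(n^2\log n/\varepsilon^2)^{2/3}$ bits between updates. For Task Q, it must retain at least $c\,\delta^{-4/3}$ bits. These bounds hold even when random bits are free and the stream consists of at most $n^4$ updates $A\leftarrow A+H$, starting from zero, with $\|H\|_{\max}\le n^8$ and $A$ psd at all times.*

**Additional Results.** On polynomially bounded streams, $O(\log n)$ bits per stored number suffice for Task E, so Theorem 4.6 is sharp for that task up to this factor (Remark A.2). A sketch that works for all inputs simultaneously must have quadratic size (Remark A.4). Remark A.5 addresses the second term in (4.3).

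## 5 Conclusions

Positivity alone makes a matrix with bounded entries compressible under linear updates. At any fixed small accuracy, all entries can be recovered from $n^{4/3}\log^{2/3}n$ linear measurements, up to a constant, and no linear sketch does better. The results are theoretical, and we report no experiments. Natural next questions concern faster updates, a low-storage implementation of Corollary 4.4, and the effect of additional passes.

## Appendix A: Details of the Theoretical Analysis

### A.1 Analysis of the Nyström Residuals

For the analysis, continue (2.4) indefinitely with further independent test vectors. Write $\mathbb E_j$ for expectation given $\omega_1,\dots,\omega_j$. A 4-wise independent sign vector $s$ satisfies

$$\mathbb E\,(s^*x)^2(s^*v)^2=\|x\|^2\|v\|^2+2(x^*v)^2-2\sum_ix_i^2v_i^2.\tag{A.1}$$

**Lemma A.1 (Residual Sums).** *Let $\tau=\operatorname{tr}A$. For each $j\ge0$,*

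$$\mathbb E_j\sum_{i\ge j}R_i^2\preceq3\tau R_j.\tag{A.2}$$

*Moreover,*

$$\mathbb E\sum_{i\ge0}(i+1)\operatorname{tr}R_i^3\le9\tau^3.\tag{A.3}$$

*Proof.* Fix $v$. Put $X=(v^*R_i\omega_{i+1})^2$ and $\pi=\omega_{i+1}^*R_i\omega_{i+1}$, and note that $X=0$ whenever $\pi=0$. We have $\mathbb E_iX=\|R_iv\|^2$. Expanding $R_i$ in its eigenvectors and using (A.1) gives $\mathbb E_i[X\pi]\le3\tau\|R_iv\|^2$. By Cauchy–Schwarz, $(\mathbb E_iX)^2\le\mathbb E_i[X\pi]\,\mathbb E_i[X/\pi]$. Since $X/\pi=(v^*z_{i+1})^2$, we obtain

$$R_i^2\preceq3\tau\,\mathbb E_i[z_{i+1}z_{i+1}^*]=3\tau\,\mathbb E_i[R_i-R_{i+1}].\tag{A.4}$$

Summing over $i\ge j$ proves (A.2).

Write $z=z_{i+1}$. Because $zz^*\preceq R_i$,

$$\operatorname{tr}R_i^2-\operatorname{tr}R_{i+1}^2=2z^*R_iz-\|z\|^4\ge z^*R_iz.$$

Pair (A.4) with $R_i$ to get $\operatorname{tr}R_i^3\le3\tau\,\mathbb E_i[\operatorname{tr}R_i^2-\operatorname{tr}R_{i+1}^2]$. Thus $\mathbb E\sum_{i\ge j}\operatorname{tr}R_i^3\le3\tau\,\mathbb E\operatorname{tr}R_j^2$. Sum over $j$, and apply the trace of (A.2). ∎

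### A.2 Proof of Theorem 4.1

Set $u_0=0$ and $u_k=1/N_k$. We first check that, for $0\le j\le K$,

$$u_{j+1}-u_j\le a:=\frac{2\log(eK)}{K^2},\qquad u_{j+1}^2-u_j^2\le b:=\frac4{K^3}.\tag{A.5}$$

The function $g(k)=\min\{k\log(eK)/K^2,\ \sqrt k/K^{3/2}\}$ is increasing and concave, with $g(0)=0$. Therefore

$$g(j+1)-g(j)\le\frac{g(j+1)}{j+1}\le\frac{\log(eK)}{K^2},\qquad g(j+1)^2-g(j)^2\le\frac{2g(j+1)^2}{j+1}\le\frac2{K^3}.$$

Rounding gives $g(k)-g(k)^2\le u_k\le g(k)$, and $g(j)\le1/K$ for $j\le K$. So rounding adds at most $K^{-2}$ to the first increment and $2K^{-3}$ to the second. This proves (A.5).

Let $\Delta_k=z_kz_k^*$ for $k\le K$, and let $\Delta_{K+1}=R_K$. Then $\sum_{k>j}\Delta_k=R_j$ for $0\le j\le K$. With $\xi_k=P_kx-x$ and $\zeta_k=Q_ky-y$,

$$x^*(\hat A-A)y=\sum_k\xi_k^*\Delta_ky+\sum_kx^*\Delta_k\zeta_k+\sum_k\xi_k^*\Delta_k\zeta_k.\tag{A.6}$$

Condition on the vectors $\omega_k$. The families $(\xi_k)$ and $(\zeta_k)$ are independent and centered. Hence the three sums are centered and mutually uncorrelated. In particular, $\hat A$ is unbiased.

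Let $\Sigma_x$ be the covariance of $ss^*x$. By (A.1), $\Sigma_x\preceq2I$. The averages $P_k$ are nested, so $\mathbb E\,\xi_k\xi_l^*=u_{\min(k,l)}\Sigma_x$. Write $u_{\min(k,l)}$ as a sum of increments. The first sum in (A.6) then has conditional variance

$$\sum_{j=0}^K(u_{j+1}-u_j)\,y^*R_j\Sigma_xR_jy\le2a\sum_{j=0}^K\|R_jy\|^2.\tag{A.7}$$

The second sum obeys the same bound with $x$ in place of $y$. The third has conditional variance

$$\sum_{k,l}u_{\min(k,l)}^2\operatorname{tr}(\Delta_k\Sigma_y\Delta_l\Sigma_x)=\sum_{j=0}^K(u_{j+1}^2-u_j^2)\operatorname{tr}(R_j\Sigma_yR_j\Sigma_x)\le4b\sum_{j=0}^K\|R_j\|_2^2.$$

By (A.2), the total variance is at most $6a\tau(x^*Ax+y^*Ay)+12b\tau^2$. This is (4.1). ∎

### A.3 Proof of Theorem 4.3

Scale so that $\|A\|_{\max}=1$. Then $\tau\le n$. Put $L=\log n$ and $p=2\lceil L\rceil$.

*Step 1: The residuals.* We claim that, with probability at least $0.95$,

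$$\sum_{j\le K}\|R_j\|_2^2\le Cn^2,\qquad\sum_{j\le K}\|R_j\|_\infty\le CnK^{1/3},\qquad\max_\alpha\sum_{j\le K}\|R_je_\alpha\|^2\le CnL.\tag{A.8}$$

The first bound follows from (A.2) and Markov's inequality. The second follows in the same way from (A.3), because Hölder's inequality gives

$$\sum_{j\le K}\|R_j\|_\infty\le\Big(\sum_j(j+1)\operatorname{tr}R_j^3\Big)^{1/3}\Big(\sum_{j\le K}(j+1)^{-1/2}\Big)^{2/3}.$$

For the third, let $X_j=\|R_je_\alpha\|^2$. By (A.2), $\mathbb E_j\sum_{i\ge j}X_i\le3n$. Conditioning successively, from the last index to the first, yields

$$\mathbb E\Big(\sum_jX_j\Big)^p\le p!\;\mathbb E\sum_{j_1\le\dots\le j_p}X_{j_1}\cdots X_{j_p}\le p!\,(3n)^p.$$

Markov's inequality and a union bound over $\alpha$ complete the proof of (A.8).

*Step 2: Moments of one entry.* Condition on vectors $\omega_k$ that satisfy (A.8). Take $x=e_\alpha$ and $y=e_\beta$ in (A.6). The $p$th power of the error has degree at most $2p\le q$ in each $s_i$ and each $t_i$. We may therefore compute its mean as if all signs were independent.

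Now $\xi_k=u_k\sum_{i\le N_k}\sigma_i$, where $\sigma_i=(s_i^*e_\alpha)s_i-e_\alpha$. The vector $\sigma_i$ vanishes in coordinate $\alpha$ and has independent signs elsewhere. The same description applies to $\zeta_k$, with vectors $\sigma_i'$. So the first two sums in (A.6) are Rademacher series. By Khintchine's inequality, (A.7), and (A.8), their $L_p$ norms are at most $C\sqrt{panL}$.

Stack the $\sigma_i$ into a vector $\sigma$ and the $\sigma_i'$ into $\sigma'$. The third sum equals $\sigma^*G\sigma'$, where

$$G=\sum_ku_k^2\,\mathbf 1_k\mathbf 1_k^*\otimes\Delta_k$$

and $\mathbf 1_k$ is the indicator vector of $\{1,\dots,N_k\}$. As in Appendix A.2,

$$\|G\|_2^2=\sum_{k,l}u_{\min(k,l)}^2\operatorname{tr}(\Delta_k\Delta_l)\le b\sum_{j\le K}\|R_j\|_2^2\le Cbn^2.$$

Each $\Delta_k$ is psd, and $u_k\mathbf 1_k\mathbf 1_k^*\preceq I$. Thus

$$0\preceq G\preceq I\otimes\sum_ku_k\Delta_k=I\otimes\sum_{j\le K}(u_{j+1}-u_j)R_j,$$

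which gives $\|G\|_\infty\le CanK^{1/3}$. The Hanson–Wright inequality bounds the $L_p$ norm of $\sigma^*G\sigma'$ by $C(\sqrt p\,\|G\|_2+p\|G\|_\infty)$. Altogether, the error in one entry has $L_p$ norm at most

$$C\left(\frac{L^{3/2}\sqrt n}{K}+\frac{n\sqrt L}{K^{3/2}}+\frac{nL^2}{K^{5/3}}\right).$$

Since $n^{2/3}\le K\le n/L^2$, the middle term dominates up to a constant. A random variable exceeds $10e$ times its $L_p$ norm with probability at most $(10e)^{-p}\le n^{-2}/100$. A union bound over the entries finishes the proof. ∎

**Remark A.2 (Finite Precision).** In the setting of Task E, decode $A+n^{-1}I$ in place of $A$; a similar shift is used in [20]. The squared projection of $\omega_k$ onto the span of the other $\omega_j$ has mean at most $K$ and variance at most $2K$. So, except with probability $O(K^2/n^2)$, every $\omega_k$ has squared distance at least $n/2$ from that span. In this event $\operatorname{tr}(\Omega_K^*\Omega_K)^{-1}\le2K/n\le1$, and every shifted core matrix $\Omega_k^*(A+n^{-1}I)\Omega_k$ has inverse of norm at most $n$.

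By the Nyström formula, an entry of $\hat A$ is a sum of polynomially many terms, each involving at most two sketch entries and one entry of such an inverse. A perturbation of the sketch of size $n^{-C}$ therefore changes the estimate by at most $1/n$. On the streams of Theorem 4.6, fixed-point numbers with $O(\log n)$ bits achieve this accuracy.

### A.4 A Masking Property of Wishart Matrices

Independent entrywise noise of size $d^{-1/2}$ destroys positivity when $d\ll n$. A Wishart matrix with $d$ degrees of freedom has off-diagonal entries of the same size, and it is psd. We show that, once $d\ge C\sqrt m$, a sum of such matrices hides a signal from any $m$ linear measurements.

Call a random matrix $V\in\mathbb S^n$ *$\sigma$-spread* if $\mathbb E\langle Y,V\rangle^2\le\sigma^2\|Y\|_2^2$ for all $Y\in\mathbb S^n$. This property survives orthogonal projection and multiplication by an indicator.

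Let $W_1,W_2,\dots$ be independent copies of $W=d^{-1}\sum_{i\le d}g_ig_i^*$, where the $g_i$ are independent standard Gaussian vectors. Define the *mask*

$$M=\sum_{j\ge1}2^{-j}W_j.$$

**Lemma A.3 (Masking).** *Let $\mathcal P$ be the orthogonal projector onto a subspace $\mathcal L\subset\mathbb S^n$ of dimension at most $m$, and assume $d\ge800\sqrt m$. Let $V$ be $\sigma$-spread and independent of the $W_j$. There is a random matrix $M'$ such that*

$$\mathbb P\{\mathcal PM'\ne\mathcal P(M+V)\}\le24m\sigma^2,\qquad\mathrm{KL}\big((V,M')\,\|\,(V,M)\big)\le3dm\sigma^2.$$

*Here $\mathrm{KL}$ is the relative entropy between the joint laws.*

*Proof.* We absorb the signal into the covariance of $W_1$, absorb the leftover into $W_2$, and so on.

*Step 1: Coordinates.* Let $(Y_i)$ be an orthonormal basis of $\mathcal L$, and put $\Lambda=\sum_iY_i^2$. Then $\operatorname{tr}\Lambda\le m$. Split $\mathbb R^n$ into two blocks, the first spanned by the eigenvectors of $\Lambda$ with eigenvalue above $\sqrt m$. The first block has dimension at most $\sqrt m$, and $\Lambda_{22}\preceq\sqrt m\,I$.

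Every $\rho$-spread matrix $U\in\mathcal L$ satisfies

$$\mathbb E\,(U_{11})^2\preceq\rho^2\sqrt m\,I,\qquad\mathbb E\,(U^2)_{22}\preceq\rho^2\sqrt m\,I.\tag{A.9}$$

Indeed, for a unit vector $v$ in the first block, $U_{11}v$ has at most $\sqrt m$ coordinates, each with second moment at most $\rho^2$. For the second bound, the coefficients of $U$ in the basis $(Y_i)$ have second-moment matrix at most $\rho^2I$. Hence $\mathbb E\|Uv\|^2\le\rho^2\sum_i\|Y_iv\|^2=\rho^2v^*\Lambda v$ for every $v$.

*Step 2: A triangular factor.* Assume also that $\|U\|_2\le1/2$. Put $D=U_{22}-U_{21}(I+U_{11})^{-1}U_{12}$, and define

$$T=T(U)=\begin{bmatrix}(I+U_{11})^{1/2}&0\\U_{21}(I+U_{11})^{-1/2}&(I+D)^{1/2}\end{bmatrix}.$$

Then $TT^*=I+U$. Let $B=T-I$, with block rows $B_1,B_2$. Since $|\sqrt{1+x}-1|\le|x|$,

$$B_1B_1^*\preceq(U_{11})^2,\qquad B_2B_2^*\preceq2U_{21}U_{12}+D^2.$$

Moreover,

$$D=\begin{bmatrix}U_{21}&U_{22}\end{bmatrix}\begin{bmatrix}-(I+U_{11})^{-1}U_{12}\\I\end{bmatrix},$$

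and the last factor has spectral norm at most $\sqrt2$. So $D^2\preceq2(U^2)_{22}$, and $B_2B_2^*\preceq4(U^2)_{22}$. The spectral norm of a psd block matrix is at most the sum of the norms of its diagonal blocks. Thus (A.9) gives

$$\mathbb E\,BB^*\preceq5\rho^2\sqrt m\,I.\tag{A.10}$$

*Step 3: The leftover contracts.* Let $W$ be independent of $U$. The leftover is

$$U'=U-(TWT^*-W)=(W-I)-T(W-I)T^*.$$

For $Y\in\mathbb S^n$, we have $\langle Y,U'\rangle=\langle Y-T^*YT,\,W-I\rangle$. Given $U$, this variable has second moment $(2/d)\|T^*YT-Y\|_2^2$. Now $T^*YT-Y=T^*YB+B^*Y$ and $\|T\|_\infty^2\le3/2$, so $\|T^*YT-Y\|_2^2\le5\|YB\|_2^2$. By (A.10),

$$\mathbb E\langle Y,U'\rangle^2\le\frac{50\sqrt m}{d}\,\rho^2\|Y\|_2^2\le\frac{\rho^2}{16}\|Y\|_2^2.$$

That is, $U'$ is $(\rho/4)$-spread.

*Step 4: Iteration.* Start from $U_1=2\mathcal PV$, and define

$$\tilde U_j=U_j\mathbf 1\{\|U_j\|_2\le\tfrac12\},\qquad W_j'=T(\tilde U_j)W_jT(\tilde U_j)^*,\qquad U_{j+1}=2\mathcal P(\tilde U_j-W_j'+W_j).$$

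Set $M'=\sum_j2^{-j}W_j'$. By Step 3, $U_j$ is $(2^{2-j}\sigma)$-spread. Since $U_j\in\mathcal L$,

$$\sum_j\mathbb E\|U_j\|_2^2\le6m\sigma^2.\tag{A.11}$$

By Markov's inequality, $\tilde U_j=U_j$ for all $j$, except with probability at most $24m\sigma^2$. In that event,

$$\mathcal P(M'-M)=\sum_j\big(2^{-j}U_j-2^{-j-1}U_{j+1}\big)=\mathcal PV.$$

*Step 5: Relative entropy.* The factors $T$ are invertible, so $V,W_1',\dots,W_{j-1}'$ carry the same information as $V,W_1,\dots,W_{j-1}$. Given these variables, $W_j'$ is the empirical second moment of $d$ independent $\mathcal N(0,I+\tilde U_j)$ vectors. Its relative entropy with respect to $W$ is at most

$$\frac d2\big[\operatorname{tr}\tilde U_j-\log\det(I+\tilde U_j)\big]\le\frac d2\|\tilde U_j\|_2^2.$$

The chain rule, data processing, and (A.11) complete the proof. ∎

### A.5 Proof of Theorem 4.5

We prove the bounds with success probability $2/3$ in place of $3/4$. Each argument uses a fixed input distribution, so we may fix the randomness of the sketch and decoder by averaging. A sketch of size $m$ is then a function of $\mathcal PA$, for a projector $\mathcal P$ as in Lemma A.3. Below, $\gamma$ is a small absolute constant, and $o(1)$ refers to $n\to\infty$.

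*Task E.* Put $L=\log n$ and $d=\lceil\gamma(n^2L/\varepsilon^2)^{1/3}\rceil$. Suppose that $m\le(d/800)^2$. Choose a pair $i<j$ uniformly at random, and set

$$V=16\varepsilon(e_ie_j^*+e_je_i^*),\qquad A=\tfrac14(I+M+V).$$

The matrix $A$ is psd, and $V$ is $\sigma$-spread with $\sigma^2=C\varepsilon^2/n^2$. Bernstein's inequality gives

$$\mathbb P\{\|M-I\|_{\max}>\varepsilon\}\le2n^2e^{-cd\varepsilon^2}=o(1),$$

because $d\varepsilon^2\ge\gamma L^{17/3}$. Outside this event, $\|A\|_{\max}\le1$ and $A_{ij}\ge15\varepsilon/4$, while every other entry above the diagonal is at most $\varepsilon/4$. An $\varepsilon$-accurate estimate therefore identifies $V$.

Thus a function of $\mathcal P(M+V)$ equals $V$ with probability at least $2/3-o(1)$. We have $dm\sigma^2\le C\gamma^3L$ and $m\sigma^2=o(1)$. By Lemma A.3, the same function of $\mathcal PM'$ equals $V$ with probability at least $1/2$. Applied to $\mathcal PM$, it succeeds with probability at most $1/\binom n2$, by independence. Data processing yields

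$$C\gamma^3L\ge\mathrm{KL}\big((V,M')\,\|\,(V,M)\big)\ge\tfrac12\log\tbinom n2-\log2\ge L/2.$$

For small $\gamma$, this is a contradiction. Hence $m>(d/800)^2$, as required.

*Task Q.* By restricting to a principal submatrix, we may assume $n=\lfloor1/(4\delta)\rfloor$. Put $d=\lceil\gamma n^{2/3}\rceil$, and suppose that $m\le(d/800)^2$. Let $x$ be a uniformly random unit vector, with its sign chosen to make the first coordinate positive. Set

$$V=20(xx^*-I/n),\qquad A_0=I+M,\qquad A_1=I+M+V.$$

Both matrices are psd, and $V$ determines $x$. Since $\operatorname{Var}(x^*Yx)\le2\|Y\|_2^2/n^2$, the matrix $V$ is $\sigma$-spread with $\sigma^2=800/n^2$. The input is $A_0$ or $A_1$ with equal probability.

With probability $1-o(1)$, we have $\operatorname{tr}A_0=\operatorname{tr}A_1\le3n$ and $x^*A_0x\le3$. Also, $x^*A_1x\ge20$. A correct answer is then below $6$ for $A_0$ and above $9$ for $A_1$. So the laws of $(V,\mathcal PM)$ and $(V,\mathcal P(M+V))$ are at total variation distance at least $1/3-o(1)$. Lemma A.3 and Pinsker's inequality bound this distance by $C\gamma^{3/2}+o(1)$, a contradiction for small $\gamma$. ∎

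Both arguments require correctness only on psd matrices with trace at most $3n$.

**Remark A.4 (Randomness Is Necessary).** Fix a linear map with $m\le n(n-1)/4$. Its null space contains a subspace of at least half the dimension of the zero-diagonal matrices. Hence some matrix $(e_ie_j^*+e_je_i^*)/\sqrt2$ has a projection $X$ onto that subspace with $1/2\le\|X\|_2^2\le1$. Then $X_{ij}>1/3$. The matrices $I\pm X$ are psd, have unit diagonal, and share a sketch. No decoder approximates both within $1/3$.

**Remark A.5 (Small Relative Error).** Let $\delta\le\varepsilon\le1/4$ and $n>N=\lfloor1/(16\varepsilon\delta)\rfloor$. Take $A=ww^*$ with $w=(1,\pm N^{-1/2},\dots,\pm N^{-1/2})\in\mathbb R^{N+1}$. For the unnormalized query $(\sqrt{\delta/\varepsilon},e_i)$, the two possible values of the form differ by at least $16\delta$. The corresponding tolerances in (4.2) total at most $14\delta$. So the answer reveals the $i$th sign, and the standard indexing bound shows that $\Omega(1/(\varepsilon\delta))$ bits are necessary.

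### A.6 Proof of Theorem 4.6

For Task Q, first restrict to dimension $n=\lfloor1/(4\delta)\rfloor$. Suppose that the algorithm has at most $2^S$ states between updates, with transitions extended arbitrarily to inadmissible inputs. We may assume $1\le S\le n^2$. We construct a linear sketch of size at most $1800S$ that loses at most $0.01+o(1)$ in success probability on psd matrices with trace at most $3n$. Appendix A.5 then gives the theorem.

*Step 1: A random stream.* Let $J=n^3$. Let $X_1,\dots,X_J$ be independent standard Gaussian vectors in $\mathbb S^n$, with sum $Z$. Feed the algorithm the updates

$$n^7I,\quad n^2X_1,\ \dots,\ n^2X_J,\quad A-n^7I-n^2Z.$$

With probability $1-o(1)$, every $\|X_t\|_2\le2n$, and the stream is admissible.

Condition on the random bits of the algorithm and on all its states before the last update. None of these depend on $A$. The $X_t$ remain independent. The law $\mu_t$ of $X_t$ is the Gaussian law conditioned on a set of measure $e^{-h_t}$, namely the set of inputs that cause the observed transition. There are at most $2^S$ possible next states, so $\mathbb Eh_t\le S$. Thus

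$$\frac1J\sum_th_t\le100S\tag{A.12}$$

with probability at least $0.99$. Assume that (A.12) holds.

*Step 2: Large frequencies lie near a small subspace.* Let $\hat\mu_t$ be the characteristic function of $\mu_t$. Call $Y\in\mathbb S^n$ *large* if $J^{-1}\sum_t|\hat\mu_t(Y)|\ge1/2$. Suppose that $Y_1,\dots,Y_k$ are large and that each has distance at least $2$ from the span of its predecessors. Choose phases so that

$$F_t(X)=\sum_{i\le k}\cos(\langle Y_i,X\rangle+\phi_{ti})\quad\text{satisfies}\quad\int F_t\,d\mu_t=\sum_{i\le k}|\hat\mu_t(Y_i)|.$$

Under the unconditioned Gaussian law, each cosine has conditional mean at most $e^{-2}$, given the preceding inner products. Hoeffding's lemma therefore gives

$$\log\mathbb E\,e^{F_t/4}\le k\,(e^{-2}/4+1/32)\le k/15.$$

By Jensen's inequality, $\frac14\int F_t\,d\mu_t\le h_t+k/15$. Averaging over $t$ gives $k/8\le100S+k/15$, so $k\le1800S$. Take a maximal sequence. Let $\mathcal L$ be its span and $\mathcal P$ the projector onto $\mathcal L$. Every large frequency lies within distance $2$ of $\mathcal L$.

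*Step 3: Insensitivity to other directions.* Let $f$ be the conditional density of $Z$. Fix a unit vector $E\perp\mathcal L$ and a number $0\le\eta\le3/n$. Choose a Schwartz function $\psi$ on $\mathbb R$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-2,2]$. Define

$$f_0(X)=\int f(X-sE)\,\psi(s)\,ds.$$

Translation by $\eta E$ changes $f_0$ by at most $\eta\|\psi'\|_{L_1}=O(1/n)$ in $L_1$.

The Fourier transform of $f-f_0$ vanishes at every large frequency. Choose $t_0$ with $h_{t_0}\le100S$. At any frequency that is not large, the arithmetic–geometric mean inequality gives $\prod_{t\ne t_0}|\hat\mu_t|\le6\cdot2^{-J}$. The density of $\mu_{t_0}$ is bounded by $e^{100S}$. Plancherel's theorem therefore yields

$$\|f-f_0\|_{L_2}\le6\cdot2^{-J}e^{50S}.$$

The ball of radius $n^3$ in $\mathbb S^n$ has volume at most $e^{Cn^2\log n}$. Apply Cauchy–Schwarz on this ball. The conditional total variation distance between $Z$ and $Z+\eta E$ is at most

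$$\int_{\|X\|_2>n^3}f+O(1/n)+e^{Cn^2\log n}\,2^{-n^3}.$$

The first term has average at most $1/n$ over the conditioning, because $\mathbb E\|Z\|_2^2\le n^5$. So the average distance is $o(1)$.

*Step 4: The sketch.* Simulate the algorithm up to the last update, and construct $\mathcal L$. If (A.12) fails, take $\mathcal L=\{0\}$. The sketch is $\mathcal PA$. To decode, supply the last update $\mathcal PA-n^7I-n^2Z$ and read the algorithm's answer.

This differs from the true last update by the substitution $Z\mapsto Z+n^{-2}(A-\mathcal PA)$. The shift is orthogonal to $\mathcal L$, and its norm is at most $n^{-2}\operatorname{tr}A\le3/n$. By Step 3, the success probability is at least $3/4-0.01-o(1)>2/3$. ∎
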